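# Proportional PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchor PCA builds one rank-$k$ embedding for several domains. In its hard form it keeps every direction that lies in the top-$k$ principal subspace of all domains, but it can discard a direction that just one domain lacks. We show that unanimity is unnecessary. For any number of domains, rank and dimension, one $k$-dimensional subspace retains at least a fraction $\alpha^2$ of the variance along every direction shared by a fraction $\alpha$ of the domains. This holds for all directions and all $\alpha$ at once. At no level $\alpha$ can any method guarantee more than $\frac{125}{108}\alpha^2$. The result extends to approximately shared directions, with an error term of optimal order, and to corrupted and unseen domains. Local search attains it to any accuracy in time exponential only in the number of domains. Semidefinite programming gives a weaker version in polynomial time.

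## 1 Introduction

When data come from several related domains, each domain has its own principal components, and a common embedding must choose among them. Seiter et al. [17] argue that this choice should favor directions that recur across domains. Their method, Anchor PCA, recovers the *maximal invariant subspace* $\mathcal S_\star$, the intersection of the domains' top-$k$ principal subspaces.

As they observe, this intersection is often trivial. A physical factor may be active at most sites but not all, and one faulty domain can destroy the intersection. Their remedy is to prefer leading eigenvectors of the average principal projector. This protects a direction only while fewer than a fraction $1/(k+1)$ of the domains lack it (§1.2). It is unclear whether anything better is possible. Each group of domains has its own intersection, there are exponentially many groups, and together their intersections can span far more than $k$ dimensions.

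We prove that one $k$-dimensional subspace serves all groups, each in proportion to its size. The subspace maximizes a geometric mean of overlaps, and we call the method *Proportional PCA*. It has three properties.

1. Every direction shared by a fraction $\alpha$ of the domains has cosine at least $\alpha$ with the subspace (Thm. 3.1). The containment guarantee of [17] is the case $\alpha=1$.
2. No method can improve this cosine by a factor above $1.076$, even at a single level $\alpha$ (Thm. 3.2).
3. The guarantee survives estimation error and corrupted domains, and transfers to unseen domains at a rate free of the ambient dimension (Thm. 4.2).

Geometrically, the first property is a plank theorem. For $k=1$ it follows from Bang's theorem [2]. For $k=p-1$ in $\mathbb R^p$, Glazyrin, Karasev and Polyanskii [8] obtain the bound $\sin(\alpha/\mathrm e)$. We know of no earlier bound of this kind for general $k$.

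The method is defined in §2, its guarantees are stated in §3 and §4, and algorithms follow in §5. Appx. A discusses related work and Appx. B contains the proofs.

### 1.1 Setting and notation

Let $1\le k<p$, and let $\mathcal O_{p\times k}$ be the set of $p\times k$ matrices with orthonormal columns. Each domain $e\in\mathcal E=\{1,\dots,E\}$ has a $k$-dimensional principal subspace $\mathcal U_e\subset\mathbb R^p$, with basis $W_e\in\mathcal O_{p\times k}$ and projector $\Pi_e$. We make no assumption on these subspaces. Domains have weights $\omega_e>0$ summing to one, by default $1/E$.

We write $\omega(B)=\sum_{e\in B}\omega_e$, $\overline\Pi=\sum_e\omega_e\Pi_e$, $\Pi_W=WW^\top$ and $d=\min(k,E)$. Eigenvalues are denoted by $\lambda_i(\cdot)$, decreasing singular values by $\sigma_i(\cdot)$, and the nuclear norm by $\|\cdot\|_*$. Our question is the following.

> How much of every partially shared direction can one $k$-dimensional subspace retain?

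### 1.2 Motivating example

Take $p=E=k+1$ sensors, where sensor $e$ fails in domain $e$. The covariance of domain $e$ is diagonal, with $e$th entry $1$ and $j$th entry $a_j$ for $j\ne e$, where $1<a_1<\dots<a_p$. Thus $\mathcal U_e=\{x:x_e=0\}$, and every coordinate axis is principal in all domains but one.

Here $\overline\Pi$ is a multiple of the identity. For every penalty $\lambda\in[0,\infty]$, Anchor PCA therefore agrees with pooled PCA and discards the first coordinate. Proportional PCA instead discards a vector $(\pm1,\dots,\pm1)/\sqrt E$. For $E=100$, the smallest retained fractions of variance are as follows.

| Directions shared by at least | 99% of domains | 90% | 50% |
|---|---|---|---|
| Pooled PCA and Anchor PCA | 0 | 0 | 0 |
| Proportional PCA | 0.99 | 0.90 | 0.50 |

The example is extremal for Anchor PCA with $\lambda=\infty$. Since $\lambda_{k+1}(\overline\Pi)\le k/(k+1)$, its solution always satisfies
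$$\|v-\Pi_Wv\|^2\le(k+1)(1-v^\top\overline\Pi v)\quad\text{for unit }v.\tag{1}$$

Other spectral rules fail as well. The covariances are invariant under sign changes of the coordinates, so every orthogonally equivariant rule with a unique output discards a coordinate axis.

## 2 Shares and Proportional PCA

**Definition 2.1 (Share).** The *share* of a vector $v\neq0$ is $\alpha(v)=\omega(\{e:v\in\mathcal U_e\})$. For a unit vector $v$ and a group $B\subseteq\mathcal E$, let
$$\delta_B(v)^2=\sum_{e\in B}\omega_e\operatorname{dist}(v,\mathcal U_e)^2 .$$

The vectors of share one are the nonzero vectors of $\mathcal S_\star$. The quantity $\delta_B(v)$ measures how far $v$ is from being shared by $B$.

**Definition 2.2 (Proportional PCA).** A matrix $W\in\mathcal O_{p\times k}$ solves *Proportional PCA* if it maximizes
$$\Psi(W)=\sum_{e=1}^E\omega_e\log\bigl|\det(W_e^\top W)\bigr| .$$

Solutions exist because $\exp\Psi$ is continuous. It is positive for generic $W$, and $\Psi\le0$. In terms of the principal angles $\theta_{e,i}$ between $W$ and $\mathcal U_e$, the agreement term of Anchor PCA sums $\cos^2\theta_{e,i}$, whereas $\Psi$ sums $\log\cos\theta_{e,i}$. Solutions need not be unique, and §1.2 shows that this is unavoidable.

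## 3 Recovery guarantees

**Theorem 3.1 (Proportional recovery).** *Let $W$ be any solution of Proportional PCA. For every unit vector $v$,*
$$\|\Pi_Wv\|\ge\alpha(v).\tag{2}$$
*More generally, for every unit vector $v$ and every $B\subseteq\mathcal E$,*
$$\|\Pi_Wv\|\ge\omega(B)-9\bigl(d\,\delta_B(v)^2\bigr)^{1/3}.\tag{3}$$

Thus the solution contains $\mathcal S_\star$. It is within $8.2^\circ$ of every direction shared by 99% of the domains, and within $60^\circ$ of every direction shared by half of them. These numbers do not depend on $p$, $k$ or $E$.

The proof rotates one direction of $W$ in the plane that contains $v$. Every determinant in $\Psi$ is linear in the rotated vector. For a suitable random angle, the average change in $\Psi$ has a closed form, and it is positive whenever (2) fails.

Both bounds are close to the best possible.

**Theorem 3.2 (Limits of any method).**

*(i) For all $\alpha\in(0,1)$ and $\varepsilon>0$, there are a rank $k$ and equally weighted domains such that every $W\in\mathcal O_{p\times k}$ admits a unit vector $v$ with*
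$$\alpha(v)\ge\alpha,\qquad\|\Pi_Wv\|^2\le\tfrac{125}{108}\alpha^2+\varepsilon .$$

*(ii) For all $k\ge2$ and $\beta\in(0,\frac14]$, there are equally weighted domains such that every $W\in\mathcal O_{p\times k}$ admits a unit vector $v$ and a group $B$ with*
$$\Pi_Wv=0,\qquad\omega(B)\ge\beta,\qquad\bigl(k\,\delta_B(v)^2\bigr)^{1/3}\le4\beta .$$

*Both statements hold in every dimension $p>k$.*

Since $v^\top\overline\Pi v\ge\alpha(v)$, one might hope to retain a fraction $\alpha$ of the variance. Part (i) shows that the square is the true cost of insisting on rank $k$. Part (ii) shows that the exponent $1/3$ and the dependence on $k$ in (3) are both optimal.

## 4 Explained variance under perturbations

The minimax theorem of [17] concerns bounded variance inflations inside the source principal subspaces. Theorem 3.1 covers unbounded inflations, deflations, and new combinations of source directions.

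Let $\mathcal C_\alpha$ be the set of nonzero covariances $\sum_j\mu_jv_jv_j^\top$ with $\mu_j\ge0$ and $\alpha(v_j)\ge\alpha$. The $v_j$ need not be orthogonal and may be shared by different groups. Write $\operatorname{EV}(W;\Sigma)=\operatorname{Tr}(\Pi_W\Sigma)/\operatorname{Tr}\Sigma$.

**Corollary 4.1 (Robust explained variance).** *Every solution of Proportional PCA satisfies $\operatorname{EV}(W;\Sigma)\ge\alpha^2$ for all $\alpha\in(0,1]$ and all $\Sigma\in\mathcal C_\alpha$. For each $\alpha<1$, no method guarantees more than $\frac{125}{108}\alpha^2$ over all source configurations, and the corresponding guarantee of Anchor PCA is zero for every $\lambda$.*

The three claims follow from (2), Thm. 3.2(i) and §1.2, respectively.

To trade invariance against pooled variance, add the pooled principal subspace as a domain of weight $1-\beta$ and multiply the other weights by $\beta$. By (2), the solution keeps at least $(1-\beta)^2$ times the optimal pooled variance and satisfies $\|\Pi_Wv\|\ge\beta\alpha(v)$.

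Next, suppose that the true principal subspaces $\mathcal V_1,\dots,\mathcal V_E$ are drawn independently from a distribution $P$. Let $\alpha_P(v)$ be the probability that the principal subspace of a new domain contains $v$.

**Theorem 4.2 (Estimated, corrupted and unseen domains).** *Suppose that the inputs $\mathcal U_e$ satisfy $\|\Pi_e-\Pi_{\mathcal V_e}\|_{\rm op}\le\delta$ for all but $\varepsilon E$ domains and are otherwise arbitrary. With probability at least $1-\gamma$, every equally weighted solution satisfies, for all unit $v$,*
$$\|\Pi_Wv\|\ge\alpha_P(v)-\varepsilon-9(d\delta^2)^{1/3}-C\sqrt{\frac{k+\log(1/\gamma)}{E}},$$
*where $C$ is an absolute constant.*

The theorem applies in particular to sample principal subspaces. It requires no gap in the spectrum of $\overline\Pi$ and no tolerance parameter, and it permits $\varepsilon>1/2$.

## 5 Learning methods for Proportional PCA

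The objective $\Psi$ is not concave, but the guarantees do not require its global maximum. Both methods below start from a uniformly random subspace. In each round they look for a violation of the desired guarantee and convert it into an increase of $\Psi$. We count real-arithmetic operations and calls to eigenvalue, line-search and semidefinite solvers.

### 5.1 Few domains

Fix $\varepsilon\in(0,1)$ and put $\mu=d(18/\varepsilon)^3$. A round has two steps.

1. For each $B\subseteq\mathcal E$, compute the smallest eigenvalue of $\Pi_W+\mu\sum_{e\in B}\omega_e(I-\Pi_e)$. Stop if it is at least $(\omega(B)-\varepsilon)_+^2$ for every $B$.
2. Otherwise take a violating unit eigenvector $v$. Optimize $\Psi$ along the two plane rotations that Prop. B.3 associates with $v$, one of which is random, and keep the better result.

**Theorem 5.1.** *This method makes at most $16\varepsilon^{-2}k\log(11p/k)$ updates in expectation. Its output satisfies $\|\Pi_Wv\|\ge\omega(B)-\varepsilon-\sqrt\mu\,\delta_B(v)$ for all unit $v$ and all $B$. In particular, $\|\Pi_Wv\|\ge\alpha(v)-\varepsilon$.*

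A round costs $2^E$ eigenvalue problems, which subsampling can reduce. By the proof of Thm. 4.2, sampling $O((k+\log(1/\gamma))/\varepsilon^2)$ domains preserves all shares up to $\varepsilon$ with probability $1-\gamma$. To protect one fixed but unknown group, Hoeffding's inequality shows that $O(\log(1/\gamma)/\varepsilon^2)$ domains suffice.

### 5.2 Many domains

Semidefinite relaxations can test all groups at once. Let $\alpha_\delta(v)$ be the fraction of domains with $\operatorname{dist}(v,\mathcal U_e)\le\delta$, and let $d'=\min(p,E)$.

**Theorem 5.2 (Polynomial time).** *For equal weights, there is a randomized method that runs for $O(Ek\log p)$ rounds in expectation and solves at most $E+1$ semidefinite programs of polynomial size per round. For some $K=O(\log^3(pE))$, its output satisfies, for all unit $v$ and all $\delta\ge0$,*
$$\|\Pi_Wv\|\ge\frac{\alpha_\delta(v)}K-\sqrt d\,\delta,\qquad\|v-\Pi_Wv\|^2\le K\Bigl(\sqrt{1-\alpha_\delta(v)+d'\delta^2}+\frac1E\Bigr).$$

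The first bound rules out the total loss of any direction with positive share. For large $E$, the second gives accurate recovery when an inverse polylogarithmic fraction of the domains disagree, compared with a fraction of order $1/k$ in (1).

## 6 Discussion and future work

One rank-$k$ embedding can respect all partial invariances simultaneously. The best guarantee on explained variance at level $\alpha$ lies between $\alpha^2$ and $1.16\,\alpha^2$, and we have not determined the exact value.

We do not know whether (2) can be attained in polynomial time. Theorem 5.2 is weaker, and its constants are large. For directions that are close to all domains, (1) has a better exponent than (3), so Proportional PCA does not dominate Anchor PCA in every regime. Our results concern the worst case, and an empirical comparison remains to be done.

## References

[1] K. Ball. The complex plank problem. *Bull. London Math. Soc.* 33, 2001.

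[2] T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.* 2, 1951.

[3] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[4] A. Fries, M. Reichstein, D. Blei, J. Peters. Worst-case low-rank approximations. arXiv:2603.11304.

[5] D. Galicer, O. Ortega-Moreno, D. Pinasco. Strong polarization and entropy. arXiv:2606.02567.

[6] I. Gaynanova, G. Li. Structural learning and integrative decomposition of multi-view data. *Biometrics* 75, 2019.

[7] A. Glazyrin, R. Karasev, A. Polyanskii. Covering by planks and avoiding zeros of polynomials. *Int. Math. Res. Not.*, 2023.

[8] A. Glazyrin, R. Karasev, A. Polyanskii. Extensions of polynomial plank covering theorems. arXiv:2211.10886.

[9] J. L. Hodges, E. L. Lehmann. The efficiency of some nonparametric competitors of the t-test. *Ann. Math. Statist.* 27, 1956.

[10] Z. Jiang, A. Polyanskii. Proof of László Fejes Tóth's zone conjecture. *Geom. Funct. Anal.* 27, 2017.

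[11] M. Lachance, E. B. Saff, R. S. Varga. Inequalities for polynomials with a prescribed zero. *Math. Z.* 168, 1979.

[12] D. Liu, H. Weng. Robust multi-task learning for principal component analysis. arXiv:2609.20733.

[13] R. J. Martin. A metric for ARMA processes. *IEEE Trans. Signal Process.* 48, 2000.

[14] O. Ortega-Moreno. An optimal plank theorem. *Proc. Amer. Math. Soc.* 149, 2021.

[15] A. Peregudin. Sharp approximation thresholds for power means of common-subspace volumes. arXiv:2610.39148.

[16] S. Samadi et al. The price of fair PCA: one extra dimension. *NeurIPS*, 2018.

[17] B. Seiter, A. Fries, J. von Kügelgen, J. Peters. Anchor PCA. arXiv:2606.06233.

[18] X. Song, Y. Yang, C. Ma. Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

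[20] K. Wang et al. Multi-context principal component analysis. arXiv:2601.15239.

[21] J. Watrous. Semidefinite programs for completely bounded norms. *Theory Comput.* 5, 2009.

[22] Y. Yang, C. Ma. Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.

[23] Y. Zhao. Exploring a planet, revisited. *Amer. Math. Monthly* 129, 2022.

## A Further related work

### A.1 Multi-domain dimension reduction

**Shared subspaces.** Estimation rates for a subspace common to all domains are studied in [18, 22], under a separation condition on the remaining directions. Models with partially shared components [6, 20] estimate those components individually and do not compress them into $k$ dimensions. Liu and Weng [12] allow up to a quarter of the domains to be corrupted, and measure similarity by the distance of each clean principal subspace from a common one. In our setting, clean domains may agree in only one direction.

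**Worst-case methods.** Fair and worst-case PCA [4, 16] control a total variance or error for each domain. Such a total does not protect individual directions.

**Volume objectives.** The function $-2\Psi$ is an average squared Martin distance [13]. Peregudin [15] studies approximation thresholds for power means of the same volumes. Our contribution is the directional guarantee, not the objective.

### A.2 Plank theorems

The idea of maximizing a product of linear forms and restricting it to a circle comes from work on plank problems [1, 7, 14, 23].

For $k=1$, (2) is the centered case of Bang's theorem; see also [5, Cor. 6]. The zone theorem [10] improves it to $\sin(\pi\alpha/2)$. Theorem 3.2(i) shows that this improvement fails in high rank.

For $k=p-1$, the closest result is [8, Thm. 1.14 and Rem. 4.2], which gives $\sin(\alpha/\mathrm e)$. The same paper gives $\sqrt\alpha$ for complex hyperplanes [8, Rem. 2.2]. The one-variable problem underlying (2) belongs to the theory of polynomials with a prescribed multiple zero [11]. We treat it directly, in a form that tolerates approximate zeros and approximate maximizers.

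## B Proofs

### B.1 Intermediate results

Throughout, $\xi$ is a standard Cauchy variable, independent of everything else.

**Lemma B.1.**

*(a) If $\operatorname{Re}z\ge0$, then $\mathbb E\log|\xi^2+z^2|=2\log|1+z|$.*

*(b) For $\zeta\in\mathbb C$, $\mathbb E\log|1+\xi\zeta|\ge\frac12\log(1+|\zeta|^2)$. For $y\ge0$, $\frac12\mathbb E\log(1+y^2\xi^2)\le y$.*

*(c) We have $\log(l/4)\le\mathbb E\log\chi_l^2\le\log l$. A standard Gaussian $j\times j$ matrix $G$ satisfies $\mathbb E\log(\det G)^2\ge j\log(j/11)$.*

*Proof.* The Poisson formula for the half-plane gives
$$\mathbb E\log|\xi-\zeta|=\tfrac12\log\bigl((\operatorname{Re}\zeta)^2+(1+|\operatorname{Im}\zeta|)^2\bigr).$$
Taking $\zeta=\pm iz$ proves (a). Part (b) follows from this formula and (a), because $1/\xi$ has the law of $\xi$ and $\mathbb E\log|\xi|=0$.

For (c), the upper bound is Jensen's inequality. The lower bound follows from $\mathbb E\log\chi_1^2=-1.27\ldots>-\log4$ and the arithmetic–geometric mean inequality. Finally, $(\det G)^2$ is distributed as a product of independent $\chi_1^2,\dots,\chi_j^2$, and $j!/4^j\ge(j/11)^j$. ∎

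Fix $W$ with $\Psi(W)>-\infty$, and complete it to an orthogonal matrix $(W,W_\perp)$. Each domain is a graph over $W$:
$$\mathcal U_e=\{Wx+W_\perp T_ex:x\in\mathbb R^k\},\qquad T_e=W_\perp^\top W_e(W^\top W_e)^{-1}.$$
For $S\in\mathbb R^{(p-k)\times k}$, let $\Delta(S)$ be the change in $\Psi$ when $W$ is replaced by $(W+W_\perp S)(I+S^\top S)^{-1/2}$.

**Lemma B.2.** *We have*
$$\Delta(S)=\sum_e\omega_e\log|\det(I+S^\top T_e)|-\tfrac12\log\det(I+S^\top S),\tag{4}$$
$$\mathbb E\,\Delta(\xi S)\ge\tfrac12\sum_e\omega_e\sum_i\log\bigl(1+|\lambda_i(S^\top T_e)|^2\bigr)-\|S\|_*.\tag{5}$$

*Proof.* Equation (4) follows from $(W+W_\perp S)^\top W_e=(I+S^\top T_e)W^\top W_e$. For (5), apply Lemma B.1(b) to each eigenvalue of $S^\top T_e$ and each singular value of $S$. ∎

### B.2 Proof of Thm. 3.1

For unit vectors $x\in\mathbb R^k$ and $h\in\mathbb R^{p-k}$, put $\eta(x,h)=\sup_{t\in\mathbb R}\Delta(thx^\top)\ge0$. This is the largest gain from rotating $Wx$ in the plane it spans with $W_\perp h$.

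Write a unit vector $v$ as
$$v=cWw+sW_\perp h,$$
with $w,h$ unit vectors and $c,s\ge0$. Thus $c=\|\Pi_Wv\|$. Put $t_e=T_e^\top h$ and $b_e=\langle t_e,w\rangle$. Let $x$ be uniform on the unit sphere of a $d$-dimensional subspace of $\mathbb R^k$ containing all the $t_e$.

**Proposition B.3.** *Let $\eta=\eta(w,h)$ and $\bar\eta=\mathbb E\,\eta(x,h)$. For every $B\subseteq\mathcal E$,*
$$c\ge\omega(B)-9\bigl(d\,\delta_B(v)^2\bigr)^{1/3}-\sqrt{2\eta}-3\bar\eta .$$

At a maximizer of $\Psi$ we have $\eta=\bar\eta=0$, which gives (3). Taking $B=\{e:v\in\mathcal U_e\}$ then gives (2).

*Proof.* **Step 1: average over a random rotation.** By (4) with $S=(a_1/a_0)hw^\top$, all real $a_0\ne0$ and $a_1$ satisfy
$$\sum_e\omega_e\log|a_0+a_1b_e|\le\log|a_0+ia_1|+\eta .$$
For $\tau>0$, choose $a_0=\xi^2+\tau^2(c^2-s^2)$ and $a_1=2\tau^2cs$. Then
$$a_0+ia_1=\xi^2+\tau^2(c+is)^2,\qquad a_0+a_1b_e=\xi^2+\tau^2r_e,$$
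where $r_e=1-2s(s-cb_e)$. Taking expectations with Lemma B.1(a) gives
$$2\sum_e\omega_e\log|1+\tau\sqrt{r_e}|\le\log(1+2\tau c+\tau^2)+\eta .$$

Let $m_e=\min(1,\sqrt{(r_e)_+})$. If $r_e<0$, its square root is imaginary and the corresponding logarithm is nonnegative. In all cases, therefore, that logarithm is at least $\log(1+\tau m_e)\ge\tau m_e-\tau^2/2$. The right side is at most $2\tau c+\tau^2+\eta$. Hence $\sum_e\omega_em_e\le c+\tau+\eta/(2\tau)$, and the infimum over $\tau$ yields
$$\sum_e\omega_em_e\le c+\sqrt{2\eta}.\tag{6}$$

**Step 2: domains close to $v$ have $m_e$ close to one.** Let $\delta_e=\operatorname{dist}(v,\mathcal U_e)$. The vector $W_\perp h-Wt_e$ is orthogonal to $\mathcal U_e$, and its inner product with $v$ is $s-cb_e$. Thus
$$|s-cb_e|\le\delta_e(1+\|t_e\|).\tag{7}$$
For any $L>0$, using $2\delta_e\|t_e\|\le L^2\delta_e^2+\|t_e\|^2/L^2$, we obtain
$$1-m_e\le\min(1,|1-r_e|)\le2\delta_e+L^2\delta_e^2+\min\bigl(1,\|t_e\|^2/L^2\bigr).\tag{8}$$

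**Step 3: few of the $t_e$ are large.** Apply (5) to $S=yhx^\top$ with $y=2\sqrt d/L$, and average over $x$:
$$\tfrac12\sum_e\omega_e\,\mathbb E\log\bigl(1+y^2\langle t_e,x\rangle^2\bigr)\le y+\bar\eta .$$
Writing $x$ as a normalized Gaussian vector, Lemma B.1(c) gives $\mathbb E\log\langle t_e,x\rangle^2\ge\log(\|t_e\|^2/(4d))$. The function $u\mapsto\log(1+\exp u)$ is convex and increasing. So the $e$th expectation is at least $\log(1+\|t_e\|^2/L^2)$. Since $\log(1+u)\ge\frac23\min(1,u)$ for $u\geq 0$,
$$\sum_e\omega_e\min\bigl(1,\|t_e\|^2/L^2\bigr)\le6\sqrt d/L+3\bar\eta.\tag{9}$$

**Step 4: combine.** Let $\delta=\delta_B(v)$. Sum (8) over $B$ with weights $\omega_e$. By (6), (9) and Cauchy–Schwarz,
$$\omega(B)\le c+\sqrt{2\eta}+2\delta+L^2\delta^2+6\sqrt d/L+3\bar\eta .$$
Take $L=(\sqrt d/\delta^2)^{1/3}$, or let $L\to\infty$ if $\delta=0$. Since $\delta\le1$, we have $\delta\le(d\delta^2)^{1/3}$, and the claim follows. ∎

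### B.3 Proof of Thm. 3.2

In both parts the domains are hyperplanes of a fixed subspace $\mathbb R^{k+1}\subseteq\mathbb R^p$. For every $W$, this subspace contains some $z\ne0$ orthogonal to the columns of $W$.

**Part (i).** We may assume $\frac{125}{108}\alpha^2+\varepsilon<1$, since otherwise identical domains suffice. Put $\theta=\frac{125}{108}\alpha^2+\frac\varepsilon2$. Define $\nu>0$ by $\nu/(1+\nu)=\theta$, and let $g=\sqrt{12\nu}$.

**Step 1: the domains.** For large $n$, let $k+1=n^2$ and view vectors as $n\times n$ arrays. For every row $j$ and every pair $i\ne i'$, include the hyperplane $\{y:y_{ji}=y_{ji'}\}$. The share of an array is then the fraction of within-row pairs of entries that are equal. Normalize $z$ so that $\|z\|^2=n^2$.

**Step 2: randomized rounding.** For each row $j$, draw an independent uniform shift $u_j\in[0,g)$. Let $y_{ji}$ be the point of $u_j+g\mathbb Z$ nearest to $z_{ji}$. Each rounding error is uniform on $[-g/2,g/2]$. Therefore
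$$X_1=\|y-z\|^2/n^2\quad\text{and}\quad X_2=\langle y-z,z\rangle/n^2$$
have means $\nu$ and $0$. By independence of the rows, the variances of $X_1$, $X_2$ and $\alpha(y)$ are at most $g^4/n$, $g^2/n$ and $1/n$.

**Step 3: the expected share.** Let $f_{ji}$ be the uniform density on the interval of length $g$ centered at $z_{ji}$. Then
$$\mathbb P(y_{ji}=y_{ji'})=\bigl(1-|z_{ji}-z_{ji'}|/g\bigr)_+=g\int f_{ji}f_{ji'} .$$
Put $f_j=\frac1n\sum_if_{ji}$ and $f=\frac1n\sum_jf_j$. Removing the terms with $i=i'$ and using convexity gives
$$\mathbb E\,\alpha(y)\ge\frac1n\sum_jg\int f_j^2-\frac1n\ge g\int f^2-\frac1n .$$

The density $f$ has second moment $m=1+\nu$. By Cauchy–Schwarz,
$$16m^2\le\Bigl(\int(5m-x^2)_+f(x)\,dx\Bigr)^2\le\tfrac{16}{15}(5m)^{5/2}\int f^2 .$$
Thus $\int f^2\ge3/(5\sqrt{5m})$, which is the inequality of Hodges and Lehmann [9]. It follows that $\mathbb E\,\alpha(y)\ge\sqrt{108\theta/125}-1/n$.

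**Step 4: conclusion.** By Chebyshev's inequality, some choice of shifts puts $X_1$, $X_2$ and $\alpha(y)$ within $o(1)$ of their means as $n\to\infty$, uniformly in $z$. For large $n$, the unit vector $v=y/\|y\|$ then has $\alpha(v)\ge\alpha$, and
$$\|\Pi_Wv\|^2\le1-\frac{\langle y,z\rangle^2}{\|y\|^2\|z\|^2}=1-\frac{(1+X_2)^2}{1+2X_2+X_1}\le\theta+\frac\varepsilon2 .$$

**Part (ii).** Draw the unit normals $n_e\in\mathbb R^{k+1}$ independently and uniformly. For a unit vector $v$, the variable $|\langle n_e,v\rangle|$ has second moment $1/(k+1)$, so it is at most $\sqrt{2/k}$ with probability at least $1/2$. Its density is nonincreasing for $k\ge2$. Hence it is at most $4\beta\sqrt{2/k}$ with probability at least $2\beta$.

Slabs have finite Vapnik–Chervonenkis (VC) dimension. By the uniform law of large numbers, for large $E$ we can fix normals such that, for every unit $v$, at least $\beta E$ of them satisfy this bound. Take $v=z/\|z\|$, and let $B$ consist of $\lceil\beta E\rceil\le2\beta E$ such domains. Then $\Pi_Wv=0$ and $k\,\delta_B(v)^2\le64\beta^3$. ∎

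### B.4 Proof of Thm. 4.2

Consider the events $\{\mathcal V:v\in\mathcal V\}$, indexed by unit vectors $v$. If they shatter $k$-dimensional subspaces $\mathcal V_1,\dots,\mathcal V_m$, then
$$\mathcal V_1\supsetneq\mathcal V_1\cap\mathcal V_2\supsetneq\dots\supsetneq\mathcal V_1\cap\dots\cap\mathcal V_m\ne\{0\}.$$
So $m\le k$, and the class has VC dimension at most $k$.

For such a class, with probability at least $1-\gamma$, all empirical frequencies are within $C\sqrt{(k+\log(1/\gamma))/E}$ of their probabilities. This is [19, Thm. 8.3.23] combined with the bounded differences inequality.

Given $v$, let $B$ be the set of domains with $v\in\mathcal V_e$ and $\|\Pi_e-\Pi_{\mathcal V_e}\|_{\rm op}\le\delta$. Then $\delta_B(v)\le\delta$, and $\omega(B)$ is at least the empirical frequency minus $\varepsilon$. Apply (3). ∎

### B.5 Proof of Thm. 5.1

The starting point is $W_0=G(G^\top G)^{-1/2}$ with $G$ a standard Gaussian $p\times k$ matrix. Lemma B.1(c) and Hadamard's inequality give $-\mathbb E\Psi(W_0)\le\frac k2\log(11p/k)$.

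Suppose that updates never decrease $\Psi$ and that each has conditional expected gain at least $g$. Since $\Psi\le0$, summing the gains shows that the expected number of updates is at most
$$\frac{k}{2g}\log(11p/k).\tag{10}$$

A violating eigenvector satisfies $c^2+\mu\,\delta_B(v)^2<(\omega(B)-\varepsilon)_+^2\le1$. Hence $c<\omega(B)-\varepsilon$ and $9(d\,\delta_B(v)^2)^{1/3}<\varepsilon/2$. Proposition B.3 gives $\sqrt{2\eta}+3\bar\eta>\varepsilon/2$. The better of the rotations determined by $(w,h)$ and $(x,h)$ therefore has expected gain at least $\max(\eta,\bar\eta)\ge\varepsilon^2/32$, and (10) applies.

Each line search maximizes a function of the form $\sum_e\omega_e\log|\cos\phi+b_e\sin\phi|$, which is concave between consecutive singularities. At termination, $c^2+\mu\,\delta_B(v)^2\ge(\omega(B)-\varepsilon)_+^2$ for all unit $v$ and all $B$, which gives the guarantee. ∎

### B.6 Proof of Thm. 5.2

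Put $\Lambda=1+\log(pE)$, $\kappa_0=60\Lambda^2$ and $\kappa_1=27(1+\kappa_0)$. Each round runs a first test and, if it passes, a second. The method stops when both pass. A failed test produces a random move, which is accepted if it increases $\Psi$. We show that its expected gain is at least $0.4/E$, so that (10) bounds the number of rounds.

We use the following fact. For $A,C\succeq0$, the block matrix $\begin{pmatrix}A&X\\X^\top&C\end{pmatrix}$ is positive semidefinite exactly when $X=A^{1/2}OC^{1/2}$ with $\|O\|_{\rm op}\le1$.

**Step 1: the first test.** Compute
$$\kappa=\max\Bigl\{\frac1E\sum_e\|A_1^{1/2}T_eA_2^{1/2}\|_*:\ A_1,A_2\succeq0,\ \operatorname{Tr}A_1\le1,\ \operatorname{Tr}A_2\le1\Bigr\}.$$
By the fact above, this is a semidefinite program, of the kind used for completely bounded norms [21]. The test passes if $\kappa\le\kappa_0$.

Suppose it passes, and use the notation of Appx. B.2 with $A_1=hh^\top$. Taking $A_2=ww^\top$ gives $\frac1E\sum_e|b_e|\le\kappa_0$. Taking $A_2$ to be $1/d$ times the projector onto the span of the $t_e$ gives $\frac1E\sum_e\|t_e\|\le\kappa_0\sqrt d$. Now sum (7) over the domains within distance $\delta$ of $v$, and use $s+c\ge1$:
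$$\alpha_\delta(v)\le c+\alpha_\delta(v)s\le(1+\kappa_0)(c+\sqrt d\,\delta).$$
This is the first guarantee.

**Step 2: the move when the first test fails.** Let $M_e=A_1^{1/2}T_eA_2^{1/2}$ at the optimum. We have $\|M_e\|_*=\sum_jj^{-1}\cdot j\sigma_j(M_e)$, and the harmonic sum is at most $\Lambda$. So some $j$ satisfies $\frac1E\sum_ej\sigma_j(M_e)\ge60\Lambda$.

Sort these $E$ numbers and apply the same harmonic-sum argument. It gives $m>0$ and a fraction $\beta\ge1/E$ of the domains with $j\sigma_j(M_e)\ge m$, where $\beta m\ge60$.

Let $G_1,G_2$ be independent standard Gaussian matrices with $j$ columns. Propose the move $\xi S$, where
$$S=\frac{22}{m}A_1^{1/2}G_1G_2^\top A_2^{1/2}.$$
As $S$ is a sum of $j$ rank-one terms, $\mathbb E\|S\|_*\le22j/m<0.4\beta j$.

The nonzero eigenvalues of $S^\top T_e$ are those of the $j\times j$ matrix $N_e=\frac{22}mG_1^\top M_eG_2$. Given $G_1$, this matrix has the law of $\frac{22}m(G_1^\top M_eM_e^\top G_1)^{1/2}G$, with $G$ a standard Gaussian $j\times j$ matrix. Restricting to the top $j$ singular directions of $M_e$ gives $G_1^\top M_eM_e^\top G_1\succeq\sigma_j(M_e)^2G'^\top G'$ for another such matrix $G'$. By Lemma B.1(c), each selected domain satisfies
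$$\frac1j\,\mathbb E\log|\det N_e|\ge\log\frac{22\,j\sigma_j(M_e)}{11m}\ge\log2 .$$
Jensen's inequality, applied over both the eigenvalues and the Gaussian matrices, gives $\frac12\mathbb E\sum_i\log(1+|\lambda_i(N_e)|^2)\ge\frac j2\log5>0.8j$. By (5), the expected gain is at least $0.4\beta j\ge0.4/E$.

**Step 3: the second test.** Let $R_e=W_\perp(W_\perp^\top-T_eW^\top)$, the oblique projector onto the span of $W_\perp$ along $\mathcal U_e$. For each $\varepsilon\in\{1/E,2/E,\dots,1\}$, maximize $\operatorname{Tr}(W_\perp^\top\rho W_\perp)$ over $p\times p$ matrices $\rho,A,X_e,C_e$ subject to
$$\rho\succeq0,\qquad\operatorname{Tr}\rho\le1,\qquad\operatorname{Tr}A\le1,\qquad R_e\rho=R_eX_e,$$
$$\begin{pmatrix}A&X_e\\X_e^\top&C_e\end{pmatrix}\succeq0,\qquad\frac1E\sum_eC_e\preceq\varepsilon^2\rho .$$
The test passes if each optimal value is at most $\kappa_1\Lambda\varepsilon$.

Suppose it passes, and fix $v$ and $\delta$. For domains within distance $\delta$ of $v$, set $n_e=(I-\Pi_e)v$ and $a_e=2d'\delta^2$, and let $Q$ project onto the span of these $n_e$. For the other domains, set $n_e=v$ and $a_e=2$. Take
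$$\rho=vv^\top,\qquad A=\tfrac12vv^\top+\tfrac1{2d'}Q,\qquad X_e=n_ev^\top,\qquad C_e=a_evv^\top .$$
We have $R_ev=R_en_e$ and $n_en_e^\top\preceq a_eA$. So this point is feasible whenever $\varepsilon^2\ge2(1-\alpha_\delta(v)+d'\delta^2)$, and its value is $\|v-\Pi_Wv\|^2$.

The smallest such $\varepsilon$ on the grid gives the second guarantee with $K=\sqrt2\,\kappa_1\Lambda$. If there is no such $\varepsilon$, the guarantee is trivial.

**Step 4: extracting a subspace when the second test fails.** Take an optimal solution of a failing program. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\rho$. Let $P_n$ project onto the first $n$ eigenvectors, and put $z_n=\operatorname{Tr}(W_\perp^\top P_nW_\perp)$.

If $\lambda_nz_n\le\kappa_1\varepsilon$ held for all $n$, the value of the program would be
$$\sum_n\lambda_n(z_n-z_{n-1})\le\int_0^p\min(1,\kappa_1\varepsilon/x)\,dx\le\kappa_1\Lambda\varepsilon .$$
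So some $n$ has $\lambda_nz_n>\kappa_1\varepsilon$. Write $P,z,\lambda$ for $P_n,z_n,\lambda_n$.

Since $P=\rho\rho^+P$, the constraints give the factorization
$$PR_eP=Y_eV_e,\qquad Y_e=PR_eA^{1/2},\qquad V_e=O_eC_e^{1/2}\rho^+P,$$
with $\|O_e\|_{\rm op}\le1$. We have $\|PW_\perp\|_F=\sqrt z$ and $\|A^{1/2}\|_F\le1$, and the first test has passed. Expanding $R_e$ therefore gives
$$\frac1E\sum_e\|Y_e\|_*\le(1+\kappa_0)\sqrt z .$$
Because $n\lambda\le1$, we also have
$$\frac1E\sum_e\|V_e\|_F^2\le\varepsilon^2\operatorname{Tr}(P\rho^+)\le\varepsilon^2/\lambda^2 .$$

The inequalities of Weyl and Horn [3, Chs. II–IV] state that $\sum_i|\lambda_i(YV)|^r\le\sum_i\sigma_i(Y)^r\sigma_i(V)^r$ for $r>0$. With $r=2/3$ and Hölder's inequality over $(e,i)$, they yield
$$\frac1E\sum_{e,i}|\lambda_i(PR_eP)|^{2/3}\le z\Bigl(\frac{(1+\kappa_0)\varepsilon}{\lambda z}\Bigr)^{2/3}\le\frac z9.\tag{11}$$

**Step 5: the move when the second test fails.** Draw $u$ uniformly from $[0,1)$. Propose the subspace whose orthogonal complement is spanned by $(I-uP)W_\perp$.

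Let $W_{e,\perp}$ be an orthonormal basis of $\mathcal U_e^\perp$. Complementary minors of an orthogonal matrix have equal modulus, so $|\det W_e^\top W|=|\det W_{e,\perp}^\top W_\perp|$. Moreover, $R_e=W_\perp(W_{e,\perp}^\top W_\perp)^{-1}W_{e,\perp}^\top$. The change in $\Psi$ is therefore
$$\frac1E\sum_e\log|\det(I-uPR_eP)|-\frac12\log\det\bigl(I-(2u-u^2)W_\perp^\top PW_\perp\bigr).$$
The second term, including its sign, is at least $(2u-u^2)z/2$, which has mean $z/3$.

For the first term, use $|1-u\zeta|\ge\bigl|1-u|\zeta|\bigr|$ together with
$$\int_0^1\log|1-ux|\,du\ge-\tfrac32\min(1,x)\ge-\tfrac32x^{2/3}\qquad(x\ge0).$$
Indeed, the integral equals $-\sum_{j\ge1}x^j/(j(j+1))$ for $x\le1$, and $-1+\frac{x-1}x\log(x-1)$ for $x>1$. By (11), the first term has mean at least $-z/6$.

The expected gain is thus at least $z/6\ge\kappa_1\varepsilon/6>0.4/E$, as required. ∎
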